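\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{Slow Mixing Swendsen-Wang Sampler for\\ Attractive Models with Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Swendsen-Wang sampler is used for attractive binary graphical models (ferromagnetic Ising models) because it crosses bottlenecks that trap the Gibbs sampler. Park, Jang, Galanis, Shin, \v{S}tefankovi\v{c} and Vigoda proved that it mixes in $O(\log n)$ steps on stochastic partitioned graphs at low temperature when all external fields have one sign. They reported that it also performs well under weak random fields of both signs. We show that arbitrarily weak random fields remove its exponential advantage on every graph with bounded total coupling at each vertex. If the fields are i.i.d., bounded and centered, then with high probability the Swendsen-Wang sampler is exponentially slow if and only if the Gibbs sampler is. Moreover, the Gibbs sampler mixes from warm starts in time polynomial in $n$ and the Swendsen-Wang mixing time. On stochastic partitioned graphs we rule out logarithmic mixing at all sufficiently low temperatures, with exponents of the right order on the complete graph. There the mixing time drops from $e^{\Omega(\sqrt n)}$ to a polynomial as the coupling crosses $(\log n)/(4n)$, and it is exponential for constant couplings.
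\end{abstract}

\section{Introduction}

Learning and inference in a graphical model (GM) usually come down to sampling, and sampling is usually done with a Markov chain. The simplest choice is the Gibbs sampler, which updates one variable at a time. It can be trapped for exponentially long when the variables interact strongly, so one would like to know when a chain with global moves does better.

We study this question for attractive binary pairwise GMs, that is, for ferromagnetic Ising models. Such a model consists of a graph $G=(V,E)$ on $n\ge2$ vertices, couplings $\beta_{uv}\ge0$ and external fields $\gamma_v\in\mathbb R$. Its distribution on $\Omega=\{-1,1\}^V$ is
\begin{equation}\label{eq:ising}
\mu(\sigma)=\mu_\gamma(\sigma)\propto\exp\Big(\sum_{(u,v)\in E}\beta_{uv}\sigma_u\sigma_v+\sum_{v\in V}\gamma_v\sigma_v\Big).
\end{equation}
The standard global chain for \eqref{eq:ising} is the Swendsen-Wang sampler \cite{SW}, which flips whole clusters of vertices.

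Park et al.\ \cite{Park} proved that this chain mixes in $O(\log n)$ steps in two settings. The first is stochastic partitioned graphs with $\beta_{uv}=\Omega(1)$ and fields of one sign. The second is complete bipartite graphs with noncritical couplings $\beta_{uv}=\Theta(1/n)$ and no field. They expected the sign condition to be necessary in the worst case. However, the chain outperformed the Gibbs sampler in their learning experiments with independent fields $\gamma_v\sim\mathrm{Unif}(-0.1,0.1)$. This raises the question of whether their theorems extend to \emph{typical} fields of mixed sign.

We show that neither theorem extends, and that the obstruction is general. Consider any graph with bounded total coupling at each vertex, and i.i.d.\ bounded centered fields of any fixed strength. Then every bottleneck of the Gibbs sampler, measured by its stationary flow, is a bottleneck of the Swendsen-Wang sampler (Theorem~\ref{thm:flow}). Furthermore, one chain has mixing time $e^{\Omega(n)}$ exactly when the other does (Theorem~\ref{thm:worst}). The proofs use no information about the geometry of the graph or the phases of the model. For stochastic partitioned graphs we also treat unbounded total coupling (Theorem~\ref{thm:low}). This reveals a sharp threshold on the complete graph, which shows that the boundedness assumption cannot be dropped.

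\vspace{0.1in}
\noindent{\bf Related work.}
With fields of one sign, the Swendsen-Wang sampler mixes in polynomial time on every graph \cite{GuoJ,FGW}. It mixes in $O(\log n)$ steps on bounded-degree graphs with a nonzero uniform field \cite{CJMYZ}, and the complete graph without fields is solved in \cite{LNNP}. The classical exponential lower bounds concern the Potts model with at least three spins near a first-order transition \cite{GoreJ,BCT,GLP}. For worst-case mixed fields, approximating the Ising partition function is \#BIS-equivalent \cite{GoldJ}. For random fields, the rigorous work on dynamics that we know of concerns local chains, e.g.\ \cite{EEGP,Han}. We know of no earlier superpolynomial lower bound for the Swendsen-Wang sampler under random fields.

Two works are closest to ours. Newman and Barkema \cite{NB} argued heuristically, for a single-cluster algorithm on the cubic lattice, that large clusters align with the random field and then stop flipping. We prove this on all graphs, both in equilibrium and in metastable states. Blanca, Gheissari, Park and Zhang \cite{BGPZ} bound the flow of Swendsen-Wang steps having only small clusters by the flow of the Gibbs sampler, and apply this in the uniqueness regime. Lemma~\ref{lem:small} is a variant of their bound for weighted graphs in which large clusters may be present. The comparison in the other direction is due to Ullrich \cite{Ull}.

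We also use the spectral profile \cite{GMT}, the near-stationarity of a slow chain at a typical time \cite{LMRRW}, and the Gaussian decomposition of mean-field measures, as in \cite{BB}. Changing the fields on a set determined by the spins is an idea of Ding and Zhuang \cite{DZ}. Lemma~\ref{lem:pin} was also guided by the principle that a stable selection rule cannot overfit its data \cite{Dwork}.

\section{Preliminaries}

\subsection{Swendsen-Wang and Gibbs Samplers}

We write $\gamma(S)=\sum_{v\in S}\gamma_v$, and likewise for other vectors. A Swendsen-Wang step from $X_0$ to $X_1$ has two stages.
\begin{itemize}
\item[1.] Form an edge set $\omega$ by keeping each monochromatic edge $(u,v)$ of $X_0$ independently with probability $1-e^{-2\beta_{uv}}$. The vertex sets of the components of $(V,\omega)$ are the \emph{clusters}.
\item[2.] Independently give each cluster $R$ the spin $-1$ with probability $1/(1+e^{2\gamma(R)})$, and $+1$ otherwise.
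\end{itemize}
This is the chain studied in \cite{Park}. If $X_0\sim\mu$, then given $\omega$ the configurations $X_0,X_1$ are independent and both have the law described in stage~2 \cite{ES}.

The Gibbs sampler has transition matrix $P=\frac1n\sum_vP_v$, where $P_v$ resamples $\sigma_v$ from $\mu$ given the other spins. It is monotone: copies started from all states can be coupled so that the coordinatewise order is preserved. Both samplers are reversible with respect to $\mu$ and have nonnegative spectrum.

\subsection{Mixing Time and Bottlenecks}

Let $T_\SW$ and $T_\G$ be the mixing times of the two chains, from the worst start to total variation distance $1/4$. For either chain, the \emph{flow} out of $A\subseteq\Omega$ is $Q(A)=\Pr(X_0\in A,X_1\notin A)$ with $X_0\sim\mu$. We use the standard bounds
\begin{equation}\label{eq:std}
\min\{\mu(A),\mu(A^c)\}\le4T\,Q(A),\qquad
\Big(\frac1{\rm gap}-1\Big)\log2\le T\le\frac{1}{\rm gap}\log\frac4{\min_\sigma\mu(\sigma)},
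\end{equation}
where $T$ is the mixing time and gap is the spectral gap \cite[Chapters 7 and 12]{LP}.

Norms and variances are taken under $\mu$. The Dirichlet form $\frac12\E(f(X_0)-f(X_1))^2$ is denoted by $\cE(f)$ for the Gibbs sampler and by $\cE_\SW(f)$ for the Swendsen-Wang sampler. For a density $f$ with respect to $\mu$, put $\Ent(f)=\mu(f\log f)$ and
\[
I(f)=\frac12\sum_{\sigma,\tau}\mu(\sigma)P(\sigma,\tau)|f(\sigma)-f(\tau)|=\int_0^\infty Q_\G(\{f>u\})\,du .
\]
Then
\begin{equation}\label{eq:decay}
\|f\|_2^2-\|Pf\|_2^2\ge\cE(f),\qquad \Ent(f)-\Ent(Pf)\ge2I(f)^2.
\end{equation}
The first inequality holds because the spectrum of $P$ lies in $[0,1]$. For the second, Pinsker's inequality gives $\Ent(f)-\Ent(P_vf)\ge\frac12\|f-P_vf\|_1^2$. Now average over $v$, using convexity and $I(f)=\frac1{2n}\sum_v\|f-P_vf\|_1$.

\section{Main Results}

Throughout, the fields are independent samples from a fixed law $\cL$ that is supported in $[-a,a]$ and is not a point mass. They are independent of the graph and the couplings. We write $\zeta$ for a generic sample and call $\cL$ \emph{centered} if $\E\zeta=0$.

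\subsection{Slow Mixing under Bounded Interactions}

A model is \emph{$D$-bounded} if $\sum_u\beta_{uv}\le D$ for all $v$. This covers bounded-degree graphs at any fixed temperature and dense graphs with $\beta_{uv}=O(1/n)$.

\begin{theorem}\label{thm:flow}
For every $D$ and $\cL$ there are $c,C>0$ such that every $D$-bounded model has the following properties with probability at least $1-1/n$ over the fields.
\begin{itemize}
\item[(a)] $Q_\SW(A)\le Cn^3\,Q_\G(A)^c$ for all $A\subseteq\Omega$.
\item[(b)] For all $M\ge2$ and all initial laws $\nu\le M\mu$, the Gibbs sampler is within total variation distance $1/4$ of $\mu$ after $(nMT_\SW)^C$ steps.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec:pfflow}. Theorem~\ref{thm:flow} does not compare worst-case mixing times, because the Gibbs sampler may be trapped in a set of exponentially small measure. The next theorem, our main result, handles such traps.

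\begin{theorem}\label{thm:worst}
For every $D$ and every centered $\cL$ there is $C$ such that every $D$-bounded model has the following property with probability at least $1-1/n$ over the fields. For all $x\in[\log n,n]$,
\[
T_\SW\le e^{x}\quad\Longrightarrow\quad T_\G\le\exp\Big(C\sqrt{nx}\,\log\frac{en}{x}\Big).
\]
Also $T_\SW\le CnT_\G$. In particular, $T_\SW=e^{\Omega(n)}$ if and only if $T_\G=e^{\Omega(n)}$.
\end{theorem}

The proof is in Section~\ref{sec:pfworst}. Centering is necessary. On a cubic expander with a large constant coupling and positive fields, $T_\G$ is exponential while $T_\SW$ is polynomial \cite{FGW}.

Theorem~\ref{thm:worst} turns exponential lower bounds for the Gibbs sampler into exponential lower bounds for the Swendsen-Wang sampler. We apply it to the model of \cite[Theorem 2]{Park}, for which $T_\SW=O(\log n)$ at every $B\ne2$ when there is no field.

\begin{corollary}\label{cor:bip}
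Let $\cL$ be symmetric, and fix $k>0$ and $B>2/\E[\sech^2\zeta]$. On the complete bipartite graph of size $(n,kn)$ with $\beta_{uv}=-\frac12\log\big(1-\frac{B}{n\sqrt k}\big)$, we have $T_\SW=e^{\Omega(n)}$ with probability $1-O(1/n)$.
\end{corollary}

For $\cL=\mathrm{Unif}(-0.1,0.1)$ this covers every $B\ge2.01$.

\subsection{Slow Mixing in Low Temperatures}

The stochastic partitioned graph $G(n,[\alpha_i],[p_{ij}])$ has parts $V_1,\dots,V_r$ of sizes $\alpha_in$. Each pair in $V_i\times V_j$ is an edge independently with probability $p_{ij}$. We fix the $\alpha_i>0$ and a symmetric, nonzero, irreducible matrix $[p_{ij}]$.

\begin{theorem}\label{thm:low}
Let $\cL$ be centered and fix $\kappa\in(0,1]$. There is a constant $b_0$ such that, for any $b=b(n)\ge b_0$ and any couplings $\beta_{uv}\in[\kappa b/n,b/n]$ on the edges of $G(n,[\alpha_i],[p_{ij}])$, the following hold with probability $1-o(1)$.
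\begin{itemize}
\item[(a)] $\log T_\SW=\Omega(\min\{b,n\})$.
\item[(b)] If $b-\frac14\log n\to-\infty$, then $\log T_\SW=\Omega(ne^{-2b})$.
\item[(c)] On the complete graph with $\beta_{uv}=b/n$,
\[
\log T_\SW=\begin{cases}\Theta(ne^{-2b})&\text{if } b-\frac14\log n\to-\infty,\\[2pt]
\Theta(\min\{b,n\})&\text{if } b-\frac14\log n\to+\infty.\end{cases}
\]
\end{itemize}
\end{theorem}

The proof is in Section~\ref{sec:pflow}. Parts (a) and (b) give $T_\SW\ge n^{\Omega(1)}$ for every $b\ge b_0$. For constant couplings, which are covered by \cite[Theorem 1]{Park} when the fields have one sign, part (a) gives $T_\SW=e^{\Omega(n)}$.

Now take the complete graph with $b=(\frac14+\varepsilon)\log n$. By (c), $T_\SW$ is polynomial. On the other hand $T_\G\ge e^{\Omega(n)}$, since the balanced configurations are exponentially less likely than both constant ones. So Theorem~\ref{thm:worst} fails if $D$ may grow like $(\frac14+\varepsilon)\log n$.

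\section{Proofs of Theorems}

\subsection{Notation}

Let $V_+(\sigma)$ be the set of plus vertices of $\sigma$. Let $\sigma^S$ be $\sigma$ with the spins in $S$ flipped, and put $\nabla_vf(\sigma)=f(\sigma)-f(\sigma^{v})$. We write $x^\pm=\max\{\pm x,0\}$. A set $A\subseteq\Omega$ \emph{ignores} $S$ if membership in $A$ does not depend on the spins in $S$.

Let $q(R\mid\sigma)$ be the probability that $R$ is a cluster in a step from $\sigma$. It does not depend on the fields, and $\sum_Rq(R\mid\sigma)\le n$. Let $\chi_m(\nu)$ be the probability that a step from $X_0\sim\nu$ turns some plus cluster of at least $m$ vertices to minus.

In the proofs of Theorems~\ref{thm:flow} and~\ref{thm:worst}, the positive constants $c,C$ depend only on $D$ and $\cL$ and may change from line to line. Put $\delta=1/(1+e^{2D+2a})$. Given the other spins, each spin takes each value with probability at least $\delta$. Hence
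\begin{equation}\label{eq:fe}
\delta\le\frac{\mu(\sigma^v)}{\mu(\sigma)}\le\frac1\delta,\qquad \frac\delta n\le P(\sigma,\sigma^v)\le\frac1n,\qquad\mu(\sigma)\ge\delta^n.
\end{equation}

\subsection{Proof of Theorem \ref{thm:flow}}\label{sec:pfflow}

We show that large clusters almost never flip, and that the Gibbs sampler can imitate the flips of small ones. The first fact comes from a monotonicity property.

\begin{lemma}\label{lem:tilt}
Let $S\subseteq V_+(\sigma)$, and let $A\ne\emptyset$ ignore $S$. Then $e^{-\delta\gamma(S)}\mu_\gamma(\sigma)/\mu_\gamma(A)$ is nondecreasing in each $\gamma_v$, $v\in S$, on $[-a,a]^V$.
\end{lemma}
\begin{proof}
Its logarithmic derivative in $\gamma_v$ is $2\mu_\gamma(\text{$v$ has spin $-1$}\mid A)-\delta\ge\delta$.
\end{proof}

The second fact is the next lemma, proved in Appendix~\ref{app:flow}.

\begin{lemma}\label{lem:small}
Consider a Swendsen-Wang step from $X_0\sim\mu$. Let $\widetilde X$ agree with $X_1$ on the clusters of fewer than $m$ vertices and with $X_0$ elsewhere. Then for all $A\subseteq\Omega$,
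\[\Pr(X_0\in A,\widetilde X\notin A)\le n^2C_0^m\,Q_\G(A),\]
where $C_0>1$ depends only on $D$ and $a$.
\end{lemma}

Reversing all signs if necessary, assume $\E\zeta\ge0$. Then $\varphi:=\E e^{\delta\zeta}>1$. Fix $\sigma$ and $R\subseteq V_+(\sigma)$, and apply Lemma~\ref{lem:tilt} with $A=\Omega$. Nondecreasing functions of independent variables are positively correlated (Harris's inequality). Applying this to the fields in $R$ gives
\[
\E\mu_\gamma(\sigma)\ge\E\big[\mu_\gamma(\sigma)e^{-\delta\gamma(R)}\big]\,\varphi^{|R|}.
\]
Since $1/(1+e^{2x})\le e^{-sx}$ for all real $x$ and all $s\in[0,2]$, it follows that
\[
\E\chi_m(\mu_\gamma)\le\sum_\sigma\ \sum_{R\subseteq V_+(\sigma),\,|R|\ge m}q(R\mid\sigma)\,\E\big[\mu_\gamma(\sigma)e^{-\delta\gamma(R)}\big]\le n\varphi^{-m}.
\]
By Markov's inequality, with probability at least $1-1/n$ we have $\chi_m(\mu)\le n^3\varphi^{-m}$ for all $m$. The same bound holds for flips from minus to plus, because $X_0$ and $X_1$ are exchangeable given $\omega$. Lemma~\ref{lem:small} now gives
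\[
Q_\SW(A)\le n^2C_0^m\,Q_\G(A)+2n^3\varphi^{-m}.
\]
For $A\ne\emptyset,\Omega$, take $m=\lceil\log(1/Q_\G(A))/\log(C_0\varphi)\rceil$. This proves (a) with $c=\log\varphi/\log(C_0\varphi)<1$.

For (b), the density of the Gibbs sampler started from $\nu$ is always at most $M$. By \eqref{eq:decay}, at some time before $t$ its density $f$ has $I(f)^2\le(\log M)/t$. Let $z$ be a median of $f$. By \eqref{eq:std}, part (a) and Jensen's inequality,
\[
\tfrac12\|f-1\|_1\le\|f-z\|_1=\int_0^M\min\{\mu(f>u),\mu(f\le u)\}\,du\le Cn^3T_\SW M^{1-c}I(f)^c.
\]
This is at most $1/4$ when $t$ is a large enough constant power of $nMT_\SW$. The distance to $\mu$ does not increase with time, so (b) follows. \qed

\subsection{Proof of Theorem \ref{thm:worst}}\label{sec:pfworst}

We would like to repeat this argument inside a trap of the Gibbs sampler. The difficulty is that the trap depends on the fields, so it might select clusters whose field has the wrong sign. We therefore use the trap in which the chain from the all-plus state lies at time about $e^j$. The magnetization drops substantially whenever this trap changes, so the trap stays the same over some long range of $j$. In that range it is insensitive to changes of a few fields, and this suffices to pin its large clusters.

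For $A\ne\emptyset$ and an integer $j\ge0$, define
\begin{align*}
\lambda_\gamma(A)&=\min\{\cE(g)/\|g\|_2^2:\ g\not\equiv0,\ g=0\text{ outside }A\},\\
\psi_\gamma(j)&=\min\{\mu_\gamma(A):\ A\ne\emptyset\text{ increasing},\ \lambda_\gamma(A)\le e^{-j}\}.
\end{align*}
The set $\Omega$ is always admissible. Let $A_\gamma(j)$ attain $\psi_\gamma(j)$, with ties broken by a fixed order. We drop the subscript $\gamma$ when it is clear.

\begin{lemma}\label{lem:laws}
There are probability measures $\nu_j=f_j\mu$, $j\ge0$, depending measurably on $\gamma$ and stochastically decreasing in $j$, such that each $f_j$ is an increasing function and
\begin{itemize}
\item[(i)] $\nu_j(A^c)\le Cne^j\lambda(A)$ for every increasing $A\ne\emptyset$,
\item[(ii)] $\|f_j\|_2^2\le4/\psi(j)$,
\item[(iii)] $I(f_j)\le e^{-j/2}$.
\end{itemize}
\end{lemma}

Given an integer $m\in[1,n]$, set
\[
L=\log(en/m),\qquad W=2\lceil C_1mL\rceil,\qquad K=\lceil C_2\sqrt{nm}\,L\rceil.
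\]
Here $C_1$ is a large constant and $C_2$ is large in terms of $C_1$. Note that $mL\ge\log(en)$, and that $V$ has at most $e^{mL}$ subsets of size at most $m$. We say that $\gamma$ is \emph{flat at $j$} if $\psi_\gamma(j+W)\le10^4\psi_\gamma(j)$.

\begin{lemma}\label{lem:flat}
Every $\gamma\in[-a,a]^V$ is flat at some integer $j\in[K,2K]$.
\end{lemma}

\begin{lemma}\label{lem:pin}
If $\cL$ is centered, then $\E\big[\one\{\gamma\text{ is flat at }j\}\,\chi_m(\nu_j)\big]\le Cne^{-cm}$ for all $m$ and $j$.
\end{lemma}

These three lemmas are proved in Appendix~\ref{app:worst}. We now deduce the theorem.

\paragraph{A small trap slows the Swendsen-Wang sampler.}
There are $O(n^2)$ pairs $(m,j)$ with $K\le j\le2K$. By Lemma~\ref{lem:pin} and Markov's inequality, with probability at least $1-1/(2n)$,
\begin{equation}\label{eq:good}
\chi_m(\nu_j)\le Cn^4e^{-cm}\quad\text{for all such pairs with $\gamma$ flat at $j$.}
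\end{equation}
Assume this, fix $m$, and suppose that $\psi(3K)\le1/2$. Take $j$ from Lemma~\ref{lem:flat}. By Lemma~\ref{lem:laws}(i), $\nu_j(A_\gamma(3K))\ge7/8$. Hence the level sets $F_u=\{f_j>u\}$ satisfy
\[
\int_{3/2}^\infty\mu(F_u)\,du=\mu\big((f_j-\tfrac32)^+\big)\ge\tfrac78-\tfrac32\cdot\tfrac12=\tfrac18.
\]
For $u\ge3/2$ we have $\mu(F_u)\le2/3$, so $\mu(F_u)\le8T_\SW Q_\SW(F_u)$ by \eqref{eq:std}.

If no plus cluster of size at least $m$ flips, then $X_1\ge\widetilde X$. Since $F_u$ is increasing, such a step can leave $F_u$ only if $\widetilde X\notin F_u$. Integrating over $u$ and using Lemma~\ref{lem:small}, Lemma~\ref{lem:laws}(iii) and $j\ge C_2m$, we obtain
\begin{equation}\label{eq:slow}
\frac1{64T_\SW}\le\int_0^\infty Q_\SW(F_u)\,du\le\chi_m(\nu_j)+n^2C_0^mI(f_j)\le Cn^4e^{-cm}.
\end{equation}

\paragraph{Without small traps the Gibbs sampler mixes.}
Assume \eqref{eq:good} for both $\gamma$ and $-\gamma$. This has probability at least $1-1/n$. Suppose $T_\SW\le e^x$, and let $m=\lceil C_3x\rceil$ with $C_3$ so large that \eqref{eq:slow} is false. If $m>n$, it suffices to know that $T_\G\le e^{Cn}$. This follows from Cheeger's inequality, because every nontrivial set has $Q_\G(A)\ge\delta^{n+1}/n$.

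If $m\le n$, then every nonempty increasing or decreasing set $A$ with $\mu(A)\le1/2$ has $\lambda(A)>e^{-3K}$. Thus a monotone function $f$ with median $z$ satisfies
\[
\cE(f)\ge\cE((f-z)^+)+\cE((f-z)^-)\ge e^{-3K}\Var f.
\]
The densities of the chains started from the two constant configurations are monotone at all times. By \eqref{eq:decay} and \eqref{eq:fe}, both chains are within distance $1/(8n)$ of $\mu$ after $Cne^{3K}$ steps. Under the monotone coupling they then disagree at a given vertex with probability at most $1/(4n)$, and they enclose all other copies. Hence $T_\G\le Cne^{3K}$, which is the claimed bound.

\paragraph{The converse.}
We have $\cE_\SW(f)=\E\Var(f(X_0)\mid\omega)$. Conditioning also on the spins outside a vertex $v$ can only decrease this. Given $X_0$, the vertex $v$ is isolated in $\omega$ with probability at least $e^{-2D}$. In that case the conditional variance is $(\nabla_vf)^2/(4\cosh^2\gamma_v)$. Since $\cE(f)\le\frac1{4n}\sum_v\|\nabla_vf\|_2^2$, we get
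\begin{equation}\label{eq:ull}
\cE(f)\le e^{2D+2a}\,\cE_\SW(f).
\end{equation}
Together with \eqref{eq:std} and \eqref{eq:fe}, this gives $T_\SW\le CnT_\G$. \qed

\subsection{Proof of Corollary \ref{cor:bip}}

By Theorem~\ref{thm:worst} it suffices to show $T_\G=e^{\Omega(n)}$. The function $g(t)=\E\tanh(Bt/2+\zeta)$ has $g(0)=0$ and $g'(0)>1$. Choose small $y_0,\varepsilon>0$ and put $x_0=\sqrt k\,y_0$, so that $g(x_0)\ge x_0+3\varepsilon$ and $g(y_0)\ge y_0+3\varepsilon$.

Let $x,y$ be the average spins on the sides $V_L,V_R$ of sizes $n,kn$, and let $\beta$ be the common coupling. Note that $\beta kny_0=Bx_0/2+o(1)$. By Hoeffding's inequality, with probability $1-e^{-\Omega(n)}$,
\[\frac1n\sum_{v\in V_L}\tanh(\beta kny_0+\gamma_v)\ge x_0+2\varepsilon.\]
Then the sum of the spins in $V_L$ has drift at least $\varepsilon/(1+k)$ whenever $y\ge y_0$ and $x\le x_0+\varepsilon$. The analogous statement holds for $V_R$.

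To leave $\{x\ge x_0,\ y\ge y_0\}$ from the all-plus state, one of the two sums must therefore cross an interval of length $\Omega(n)$ against a constant drift. By Azuma's inequality, this has probability at most $t^2e^{-\Omega(n)}$ within $t$ steps. Likewise the chain from the all-minus state stays in the opposite quadrant for $e^{\Omega(n)}$ steps. \qed

\subsection{Proof of Theorem \ref{thm:low}}\label{sec:pflow}

There are two obstructions. If the spins follow the signs of the fields, two opposite giant clusters are both pinned. If almost all spins agree, the few vertices outside the giant cluster bias its field by an amount of order $ne^{-2b}$ or more. This bias competes with the total field $H=\gamma(V)$, which has order $\sqrt n$.

Constants now depend on $\cL,\kappa,[\alpha_i],[p_{ij}]$, and $b_0$ is chosen last. Put $\beta(S,S')=\sum_{u\in S,v\in S'}\beta_{uv}$. Call a set $U$ with $|U|\ge2$ \emph{$\eta$-expanding} if $\beta(S,U\setminus S)\ge\eta b|S|$ for all $S\subseteq U$ with $|S|\le|U|/2$. For such a set,
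\[\Lambda_U:=\sum_{v\in U}e^{-2\beta(v,U)}\le ne^{-2\eta b}.\]
Lemmas~\ref{lem:exp}--\ref{lem:two} below are proved in Appendix~\ref{app:low}.

\begin{lemma}\label{lem:exp}
Let $U_+=\{v:\gamma_v>0\}$ and $U_-=V\setminus U_+$. There is a constant $\eta>0$ such that, with probability $1-o(1)$, the sets $V,U_+,U_-$ are $\eta$-expanding, $|U_\pm|\ge\eta n$ and $\pm\gamma(U_\pm)\ge\eta n$.
\end{lemma}

\begin{lemma}\label{lem:perc}
Fix $\eta>0$, $x\ge1$ and $\theta\in(0,1]$. If $b$ is large enough and $U$ is $\eta$-expanding, then
\begin{equation}\label{eq:cutsum}
\sum_{S\subseteq U,\ |S|\le|U|/2}x^{|S|}e^{-2\beta(S,U\setminus S)}\le\exp\big(xe^{2\theta}\Lambda_U+2e^{-\eta\theta n}\big).
\end{equation}
Moreover, keep each edge inside $U$ independently with probability $1-e^{-2\beta_{uv}}$, and let $J$ be the set of vertices of $U$ outside a largest component. Then $\E|J|\le\log\E e^{|J|}\le e^6\Lambda_U+2e^{-\eta n}$.
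\end{lemma}

\paragraph{Proof of (a).}
Let $\sigma^*$ equal $\pm1$ on $U_\pm$. Let $\mathcal B$ be the Hamming ball of radius $\theta n$ around it, where $\theta=\eta/(4+4a)$. In $\mathcal B$ both spin classes have at least $\eta n/2$ vertices. Comparison with the all-plus state gives $\mu(\mathcal B)\le2^ne^{2an-\eta^2bn}=o(1)$.

Consider a step from $\sigma\in\mathcal B$. The set $U=U_+\cap V_+(\sigma)$ is $(\eta/2)$-expanding, so its set $J$ has $\E|J|\le Cne^{-c\min\{b,n\}}$. If $|J|\le\theta n$, the cluster containing $U\setminus J$ differs from $U_+$ in at most $2\theta n$ vertices. Its field is then at least $\eta n/2$, and it flips with probability at most $e^{-\eta n}$. Hence the expected number of vertices of $U$ that change spin is at most
\[\E|J|+n\Pr(|J|>\theta n)+ne^{-\eta n}\le Cne^{-c\min\{b,n\}}.\]
The same holds for the minus vertices of $U_-$. By Markov's inequality, the chain started from $\sigma^*$ leaves $\mathcal B$ within $t$ steps with probability at most $Cte^{-c\min\{b,n\}}$. This proves (a).

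\paragraph{Two estimates for the plus phase.}
Condition on the graph and the couplings, with $V$ being $\eta$-expanding. Identify a configuration with its set $N$ of minus vertices, so that
\[\mu(N)=w(N)/Z,\qquad w(N)=e^{-2\beta(N,V\setminus N)-2\gamma(N)},\qquad w(\emptyset)=1.\]
Put $\Lambda=\Lambda_V\ge ne^{-2b}$ and $\Gamma=C_4(\Lambda+1)$, where $C_4=e^{2a+8}+4$. Assume $b\le n/(2C_4)$. Then $\Gamma\le n/b\le n/8$ for large $b_0$. Applying \eqref{eq:cutsum} with $x=e^{2a+1}$ and $\theta=1$ gives
\begin{equation}\label{eq:N}
\sum_{\Gamma<|N|\le n/2}w(N)\le\exp(-\Gamma+e^{2a+3}\Lambda+2)\le e^{-\Lambda}/4.
\end{equation}
If $|N|\le\Gamma$, then $U=V\setminus N$ is $(\eta/2)$-expanding and $\Lambda_U\le e^2\Lambda$. So the set $J$ of plus vertices outside the largest plus cluster satisfies
\begin{equation}\label{eq:J}
\Pr(|J|>\Gamma\mid N)\le\exp(-\Gamma+e^8\Lambda+2)\le e^{-\Lambda}/4.
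\end{equation}
The field of the largest plus cluster is $H-\gamma(N)-\gamma(J)$.

\paragraph{Proof of (b).}
Here $\Lambda/\sqrt n\to\infty$. Let $A=\{|N|<n/2\}$ and $Z_A=Z\mu(A)\ge1$. If $|N|,|J|\le\Gamma$, a step leaves $A$ only if the largest plus cluster flips. Hence for $s\in(0,2]$,
\begin{equation}\label{eq:Y}
\frac{Q_\SW(A)}{\mu(A)}\le e^{-\Lambda}+\frac{e^{-sH}Y}{Z_A},\qquad
Y=\sum_{|N|,|J|\le\Gamma}w(N)\Pr(J\mid N)\,e^{s\gamma(N)+s\gamma(J)}.
\end{equation}

We first bound $Y$. Let $\phi(s)=\E e^{-s\zeta}\ge1$ and $\Delta=(\phi(2)-1)/2>0$. Convexity gives $\phi(2-s)\le\phi(2)-s\Delta$, and Hoeffding's lemma gives $\phi(-s)\le e^{a^2s^2/2}$. The sets $N,J$ are disjoint and $\Pr(J\mid N)$ does not depend on the fields. Thus \eqref{eq:cutsum} yields
\[
\E Y\le\exp\big(a^2s^2\Gamma/2+\phi(2-s)e^{2\theta}\Lambda+2\big)\le\exp\big((\phi(2)-s\Delta/2)\Lambda+2\big),
\]
if first $s$ and then $\theta$ are chosen as small constants.

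Next we bound $Z_A$. Put $\xi_v=e^{-2\beta(v,V)-2\gamma_v}\le e^{2a-2\eta b_0}$, so that $w(N)\ge\prod_{v\in N}\xi_v$. A random set that contains each $v$ independently with probability $\xi_v/(1+\xi_v)$ has mean size at most $n/4$. Hence $Z_A\ge\frac12\prod_v(1+\xi_v)$. The sum $\sum_v\xi_v$ has mean $\phi(2)\Lambda$ and variance $O(\Lambda)$. For large $b_0$ we conclude that, with probability $1-o(1)$,
\[Z_A\ge\tfrac12\exp\big((\phi(2)-s\Delta/4)\Lambda\big).\]

With probability $1-o(1)$ we also have $Y\le e^{s\Delta\Lambda/8}\,\E Y$ and $|H|\le\Delta\Lambda/16$. Then \eqref{eq:Y} is $e^{-\Omega(\Lambda)}$. Reversing signs gives the same bound for $\{|N|>n/2\}$. One of these two sets has measure at most $1/2$, so \eqref{eq:std} proves (b).

\paragraph{Proof of (c).}
Only the upper bounds remain. From any state, one step reaches the all-plus state with probability at least $(2e^{2a})^{-n}$. So $\log T_\SW=O(n)$, and we may assume $b\le n/(2C_4)$. Then $\Lambda=\Theta(ne^{-2b})$.

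Given $\sigma$ with average spin $\bar\sigma$, draw a Gaussian variable $z$ with mean $\bar\sigma$ and variance $1/(bn)$. For a threshold $z_0$, call the sign of $z-z_0$ the \emph{label} of $\sigma$. Let $\pi$ be the probability that $X_1$ has label $-$ given that $X_0\sim\mu$ has label $+$, the two labels being drawn independently given $X_0,X_1$.

\begin{lemma}\label{lem:two}
For $b\ge b_0$ and every $\gamma\in[-a,a]^V$, there is $z_0\in[-\frac14,\frac14]$ such that $\Var f\le Cb^2n^2e^{2b}\pi^{-1}\cE_\SW(f)$ for all $f$.
\end{lemma}

Fix the fields. Reversing signs if necessary, assume $H\le0$. If $n/2<|N|\le3n/4$, then $w(N)\le e^{2an-3bn/8}$. If $|N|>3n/4$, then $w(N)\le e^{2an}$ and the label is $+$ with probability at most $e^{-bn/32}$. With \eqref{eq:N} this gives
\[
Z\Pr(\text{label }+,\ |N|>\Gamma)\le\tfrac14+2^ne^{2an-bn/32}\le\tfrac12\le Z\Pr(\text{label }+,\ N=\emptyset).
\]
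So given the label $+$, we have $|N|\le\Gamma$ with probability at least $1/2$. By \eqref{eq:J}, we then have $|J|\le\Gamma$ with probability at least $1/2$. In that case the largest plus cluster has at least $3n/4$ vertices and field at most $2a\Gamma-|H|$. If it flips, the new label is $-$ with probability at least $1/2$. Therefore $\pi\ge\frac1{16}\exp(-2(2a\Gamma-|H|)^+)$. By Lemma~\ref{lem:two} and \eqref{eq:std},
\[
\log T_\SW\le O(b+\log n)+2(2a\Gamma-|H|)^+.
\]
If $b-\frac14\log n\to-\infty$, the right side is $O(\Lambda)$. If $b-\frac14\log n\to+\infty$, then $\Gamma=o(\sqrt n)$. By the central limit theorem, the last term then vanishes with probability $1-o(1)$. \qed

\section{Conclusion}

The logarithmic mixing bounds of \cite{Park} do not survive weak random fields of mixed sign. Under bounded interactions, no choice of graph lets the Swendsen-Wang sampler avoid an exponential slowdown of the Gibbs sampler. This does not contradict the experiments in \cite{Park}, which measure learning error rather than mixing.

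Our worst-case comparison is not polynomial. When $T_\SW$ is polynomial, Theorem~\ref{thm:worst} gives only $T_\G\le\exp(O(\sqrt n\log^{3/2}n))$. We leave open whether $T_\G\le(nT_\SW)^{O(1)}$ for centered fields, which would match Theorem~\ref{thm:flow}(b).

\begin{thebibliography}{99}\small
\bibitem{BB} R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.} 276, 2019.
\bibitem{BGPZ} A. Blanca, R. Gheissari, H. Park and X. Zhang. Rapid mixing of Potts Glauber dynamics throughout uniqueness. arXiv:2610.42059.
\bibitem{BCT} C. Borgs, J. Chayes and P. Tetali. Tight bounds for mixing of the Swendsen-Wang algorithm at the Potts transition point. \emph{Probab. Theory Related Fields} 152, 2012.
\bibitem{CJMYZ} X. Chen, Z. Ju, T. Miao, Y. Yin and X. Zhang. Edge-tilting field dynamics: rapid mixing at the uniqueness threshold and optimal mixing for Swendsen-Wang dynamics. arXiv:2604.10525.
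\bibitem{DZ} J. Ding and Z. Zhuang. Long range order for random field Ising and Potts models. \emph{Comm. Pure Appl. Math.} 77, 2024.
\bibitem{Dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Preserving statistical validity in adaptive data analysis. \emph{STOC}, 2015.
\bibitem{ES} R. Edwards and A. Sokal. Generalization of the Fortuin-Kasteleyn-Swendsen-Wang representation and Monte Carlo algorithm. \emph{Phys. Rev. D} 38, 1988.
\bibitem{EEGP} A. El Alaoui, R. Eldan, R. Gheissari and A. Piana. Fast relaxation of the random field Ising dynamics. arXiv:2311.06171.
\bibitem{FGW} W. Feng, H. Guo and J. Wang. Swendsen-Wang dynamics for the ferromagnetic Ising model with external fields. \emph{Inform. and Comput.} 294, 2023.
\bibitem{GLP} R. Gheissari, E. Lubetzky and Y. Peres. Exponentially slow mixing in the mean-field Swendsen-Wang dynamics. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 56, 2020.
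\bibitem{GMT} S. Goel, R. Montenegro and P. Tetali. Mixing time bounds via the spectral profile. \emph{Electron. J. Probab.} 11, 2006.
\bibitem{GoldJ} L. A. Goldberg and M. Jerrum. The complexity of ferromagnetic Ising with local fields. \emph{Combin. Probab. Comput.} 16, 2007.
\bibitem{GoreJ} V. Gore and M. Jerrum. The Swendsen-Wang process does not always mix rapidly. \emph{J. Stat. Phys.} 97, 1999.
\bibitem{GuoJ} H. Guo and M. Jerrum. Random cluster dynamics for the Ising model is rapidly mixing. \emph{Ann. Appl. Probab.} 28, 2018.
\bibitem{Han} Y. Han. Glauber dynamics for random field Ising models on bounded degree graphs and MLSI. arXiv:2605.02002.
\bibitem{LP} D. Levin and Y. Peres. \emph{Markov Chains and Mixing Times}, second edition. AMS, 2017.
\bibitem{LMRRW} K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. X. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. \emph{FOCS}, 2024.
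\bibitem{LNNP} Y. Long, A. Nachmias, W. Ning and Y. Peres. A power law of order 1/4 for critical mean field Swendsen-Wang dynamics. \emph{Mem. Amer. Math. Soc.} 232, 2014.
\bibitem{NB} M. E. J. Newman and G. T. Barkema. Monte Carlo study of the random-field Ising model. \emph{Phys. Rev. E} 53, 1996.
\bibitem{Park} S. Park, Y. Jang, A. Galanis, J. Shin, D. \v{S}tefankovi\v{c} and E. Vigoda. Rapid mixing Swendsen-Wang sampler for stochastic partitioned attractive models. \emph{AISTATS}, 2017. arXiv:1704.02232.
\bibitem{SW} R. Swendsen and J.-S. Wang. Nonuniversal critical dynamics in Monte Carlo simulations. \emph{Phys. Rev. Lett.} 58, 1987.
\bibitem{Ull} M. Ullrich. Comparison of Swendsen-Wang and heat-bath dynamics. \emph{Random Structures Algorithms} 42, 2013.
\end{thebibliography}

\appendix

\section{Proof of the Key Lemma for Theorem \ref{thm:flow}}\label{app:flow}

We prove Lemma~\ref{lem:small}. Order the clusters of size less than $m$ by a rule that depends only on $\omega$. For $0\le i\le n$, let $Y_i$ agree with $X_1$ on the first $i$ of them (on all of them, if there are fewer) and with $X_0$ elsewhere. Then $Y_0=X_0$ and $Y_n=\widetilde X$. Each pair $(Y_i,\omega)$ has the law of $(X_0,\omega)$.

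Suppose $Y_{i-1}\in A$ and $Y_i\notin A$. Flip the $i$th cluster one vertex at a time, keeping the flipped set connected in $\omega$. Some flip goes from a state $\tau\in A$ to $\tau^v\notin A$. At that moment there is a tree $\mathcal T\subseteq\omega$ whose vertex set $R$ contains $v$, with $|R|<m$ and $Y_{i-1}=\tau^{R\setminus\{v\}}$. For given $i,\tau,v,\mathcal T$, this has probability at most
\[
\mu(\tau^{R\setminus\{v\}})\prod_{e\in\mathcal T}2\beta_e\le\mu(\tau)\prod_{e\in\mathcal T}\frac{2\beta_e}{\delta}.
\]
There are at most $4^\ell$ rooted plane trees with $\ell$ edges. Summing over their embeddings rooted at $v$, one leaf at a time, shows that the last product sums to at most $(8D/\delta)^\ell$ over all $\mathcal T$ with $\ell$ edges. Hence
\[
\Pr(X_0\in A,\widetilde X\notin A)\le n\sum_{\ell<m}\Big(\frac{8D}\delta\Big)^\ell\sum_{\tau\in A,\ v:\,\tau^v\notin A}\mu(\tau).
\]
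By \eqref{eq:fe}, the last sum is at most $(n/\delta)Q_\G(A)$. \qed

\section{Proofs of Key Lemmas for Theorem \ref{thm:worst}}\label{app:worst}

\subsection{Proof of Lemma \ref{lem:laws}}

Let $h_t=P^th_0$ be the density at time $t$ of the Gibbs sampler started from the all-plus state. By monotonicity, $h_t$ is an increasing function and the laws $h_t\mu$ decrease stochastically in $t$. Put $t_j=\lceil2ne^j\log(1/\delta)\rceil$. The intervals $[t_j,2t_j)$ are disjoint. Since $\Ent(h_0)\le n\log(1/\delta)$, \eqref{eq:decay} gives a time $t\in[t_j,2t_j)$ with $I(h_t)^2\le e^{-j}$. Let $f_j=h_t$ for the first such $t$. This gives (iii).

For (i), note that $1-\lambda(A)$ is the largest eigenvalue of $P$ restricted to $A$. It has a nonnegative eigenvector $g$. The chain started from the law proportional to $g\mu$ stays in $A$ for $t$ steps with probability $(1-\lambda(A))^t$. The chain from the all-plus state dominates it, and so lies in $A$ at time $t$ with probability at least $1-t\lambda(A)$.

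For (ii), suppose $\|h_t\|_2^2>4/\psi(j)$ and put $u=\|h_t\|_2^2/4$. The set $\{h_t>u\}$ is nonempty and increasing, and its measure is at most $1/u<\psi(j)$. So its $\lambda$ exceeds $e^{-j}$. Using $((h_t-u)^+)^2\ge h_t^2-2uh_t$, we get
\[
\cE(h_t)\ge\cE((h_t-u)^+)\ge e^{-j}(\|h_t\|_2^2-2u)=\tfrac12e^{-j}\|h_t\|_2^2.
\]
The norm $\|h_t\|_2$ is nonincreasing in $t$. If (ii) failed, this bound would thus hold for all $t\le t_j$. Then \eqref{eq:decay} would give $\|h_{t_j}\|_2^2\le\delta^{-n}(1-e^{-j}/2)^{t_j}\le1$, a contradiction. \qed

\subsection{Proof of Lemma \ref{lem:flat}}

Let $\ell=\lceil\sqrt{nm}\rceil$. We claim that if $j\ge K$ and $\gamma$ is not flat at $j+W$, then the expected number of plus spins under $\nu_j$ exceeds that under $\nu_{j+2W}$ by at least $\ell/2$. If the lemma failed, the claim would apply to $j=K+2iW$ for $0\le i<\lfloor K/(2W)\rfloor$. This would give $\lfloor K/(2W)\rfloor\,\ell/2\le n$, which is false for large $C_2$.

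To prove the claim, put $f=f_j$ and $u=1/(10\psi(j+W))$. Lemma~\ref{lem:laws}(i), applied to $A_\gamma(j+W)$, gives
\[\nu_j(f\le u)\le Cne^{-W}+u\psi(j+W)\le0.2.\]
On the other hand $\mu(f>u/2)\le20\psi(j+W)$. By Cauchy-Schwarz and Lemma~\ref{lem:laws}(ii),
\[
\nu_{j+2W}(f>u/2)\le\Big(\frac{80\,\psi(j+W)}{\psi(j+2W)}\Big)^{1/2}\le0.1.
\]

Call $\sigma$ \emph{steep} if $f(\sigma^S)\le f(\sigma)/2$ for some $S$ with $|S|\le\ell$. There are at most $e^{\ell L}$ such sets $S$. Flipping $S$ one vertex at a time and using \eqref{eq:fe}, we get
\[
\nu_j(\text{steep})\le2\sum_{|S|\le\ell}\sum_\sigma\mu(\sigma)|f(\sigma)-f(\sigma^S)|\le2e^{\ell L}\delta^{-\ell}\cdot\frac{2n}\delta I(f)\le0.1.
\]
The last step uses $I(f)\le e^{-K/2}$ and that $C_2$ is large.

Couple $X\sim\nu_j$ and $Y\sim\nu_{j+2W}$ so that $X\ge Y$. With probability at least $0.6$, the state $X$ is not steep, $f(X)>u$ and $f(Y)\le u/2$. In that case $X$ and $Y$ differ in more than $\ell$ vertices. This proves the claim. \qed

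\subsection{Proof of Lemma \ref{lem:pin}}

We first record how $\lambda$ responds to local changes.

\begin{claim}\label{clm:stab}
There is a constant $C$ such that the following hold whenever $|S|\le m$.
\begin{itemize}
\item[(i)] If $\gamma,\tilde\gamma\in[-a,a]^V$ agree outside $S$, then $\lambda_{\tilde\gamma}(A)\le C^m\lambda_\gamma(A)$ for all $A\ne\emptyset$.
\item[(ii)] If $A$ is increasing and $\lambda(A)\le C^{-m}/n$, then some nonempty increasing $A^\circ\subseteq A$ ignores $S$ and has $\lambda(A^\circ)\le C^m\lambda(A)$.
\end{itemize}
\end{claim}
\begin{proof}
For (i), the two measures differ by a factor of at most $e^{4am}$. The two probabilities $P(\sigma,\sigma^v)$ differ by a factor of at most $1/\delta$.

For (ii), let $\sigma^\circ$ be $\sigma$ with the spins in $S$ set to $-1$, and let $A^\circ=\{\sigma:\sigma^\circ\in A\}$. Let $g$ attain $\lambda(A)$. The function $g^\circ(\sigma)=g(\sigma^\circ)$ vanishes outside $A^\circ$. Setting at most $m$ given spins to $-1$ maps $\mu$ to a measure bounded by $\delta^{-m}\mu$. Hence $\cE(g^\circ)\le\delta^{-m-1}\cE(g)$ by \eqref{eq:fe}. Changing one spin at a time also gives
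\[
\|g-g^\circ\|_2^2\le m\delta^{-m}\sum_{v\in S}\|\nabla_vg\|_2^2\le2nm\delta^{-m-1}\cE(g)\le\tfrac14\|g\|_2^2.
\]
So $\|g^\circ\|_2\ge\|g\|_2/2$, and $\lambda(A^\circ)\le4\delta^{-m-1}\lambda(A)$.
\end{proof}

Let $\gamma'$ be an independent copy of $\gamma$, and put $d=\gamma'-\gamma$. Let $\gamma[S]$ equal $\gamma'$ on $S$ and $\gamma$ elsewhere. For every field vector, flat or not, define the probability measure
\[\rho_\gamma=\mu_\gamma\big(\,\cdot\mid A_\gamma(j+W/2)\big).\]
Let $M=e^{c_1m/2}$, where the constant $c_1>0$ is fixed in Step~2.

\paragraph{Step 1: raising a few fields.}
Given $\gamma,\gamma'$, call $\sigma$ \emph{regular} if $\gamma$ is flat at $j$,
\[
f_j(\sigma)\le M/\psi_\gamma(j+W),\qquad\text{and}\qquad\sigma\in A_{\gamma[S]}(j+W/2)\ \text{ for all }|S|\le m.
\]
Suppose $\gamma$ is flat at $j$. We bound the failure of the first displayed condition by Markov's inequality and Lemma~\ref{lem:laws}(ii). For the second we use Claim~\ref{clm:stab}(i) and Lemma~\ref{lem:laws}(i). For large $C_1$ this gives
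\begin{equation}\label{eq:reg}
\nu_j(\text{not regular})\le\frac{4\cdot10^4}M+e^{mL}nC^me^{-W/2}\le\frac{4\cdot10^4}M+e^{-m}.
\end{equation}

Now let $\sigma$ be regular. Let $S\subseteq V_+(\sigma)$ have $|S|\le m$ and $d_v>0$ for all $v\in S$. Apply Claim~\ref{clm:stab}(ii) to $A_\gamma(j+W)$. The resulting set has $\lambda_{\gamma[S]}(A^\circ)\le C^{2m}e^{-j-W}\le e^{-j-W/2}$. By minimality, $\psi_{\gamma[S]}(j+W/2)\le\mu_{\gamma[S]}(A^\circ)$. Lemma~\ref{lem:tilt} and $\mu_\gamma(A^\circ)\le\psi_\gamma(j+W)$ therefore give
\begin{equation}\label{eq:raise}
\rho_{\gamma[S]}(\sigma)\ge\frac{\mu_{\gamma[S]}(\sigma)}{\mu_{\gamma[S]}(A^\circ)}\ge e^{\delta d(S)}\frac{\mu_\gamma(\sigma)}{\mu_\gamma(A^\circ)}\ge\frac{e^{\delta d(S)}}M\,\nu_j(\sigma).
\end{equation}

\paragraph{Step 2: exchanging the two copies.}
Fix $\sigma$ and $R\subseteq V_+(\sigma)$ with $|R|\ge m$. Let $t=\theta m/|R|$ for a small constant $\theta>0$. For $S\subseteq R$, put
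\[
w_S=\prod_{v\in S}td_v^+\prod_{v\in R\setminus S}(1-td_v^-)\ge0.
\]
Exchanging $\gamma_v$ with $\gamma'_v$ for $v\in S$ preserves the joint law of the fields. It turns $\gamma[S]$ into $\gamma$, and it turns $w_S$ into $\prod_{S}td_v^-\prod_{R\setminus S}(1-td_v^-)$. These products sum to $1$ over $S$. Hence
\begin{equation}\label{eq:swap}
\E\sum_{S\subseteq R}w_S\,\rho_{\gamma[S]}(\sigma)=\E\rho_\gamma(\sigma).
\end{equation}

Put $y_v=d_v+\delta(d_v^+)^2$. Then
\[
\sum_{S\subseteq R}w_Se^{\delta d(S)}=\prod_{v\in R}\big(1-td_v^-+td_v^+e^{\delta d_v}\big)\ge\prod_{v\in R}(1+ty_v).
\]
After normalization, the terms on the left are the law of a random set with independent memberships, each of probability at most $2ae^{2a}t$. For small $\theta$ its mean size is at most $m/2$. So the terms with $|S|\le m$ make up at least half of the sum.

Let $\varepsilon_0=\delta\,\E(\zeta^+)^2/4>0$. The $y_v$ are bounded and $t\le\theta$. Hence, for small $\theta$, the condition $y(R)\ge\varepsilon_0|R|$ implies
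\[
\prod_{v\in R}(1+ty_v)\ge\exp\Big(ty(R)-t^2\sum_{v\in R}y_v^2\Big)\ge e^{c_1m},\qquad c_1:=\theta\varepsilon_0/2.
\]
Inserting \eqref{eq:raise} into \eqref{eq:swap} now gives
\[
\E\big[\nu_j(\sigma)\,\one\{\sigma\text{ regular},\ y(R)\ge\varepsilon_0|R|\}\big]\le2e^{-c_1m/2}\,\E\rho_\gamma(\sigma).
\]
Multiply by $q(R\mid\sigma)$ and sum over $R$ and $\sigma$. In the experiment that draws $\gamma$, $\gamma'$, $X_0\sim\nu_j$ and one Swendsen-Wang step, we obtain
\begin{equation}\label{eq:bad}
\Pr\big(X_0\text{ is regular and some plus cluster has }|R|\ge m,\ y(R)\ge\varepsilon_0|R|\big)\le2ne^{-c_1m/2}.
\end{equation}

\paragraph{Step 3: large plus clusters have positive field.}
The function $x\mapsto\E((\zeta-x)^+)^2$ is convex, so it lies above its tangent at $0$. Since $\E\zeta=0$, this gives
\[
\E[y_v\mid\gamma]\ge4\varepsilon_0-(1+2\delta\,\E\zeta^+)\gamma_v.
\]
Put $\varepsilon=2\varepsilon_0/(1+2\delta\,\E\zeta^+)$. If $\gamma(R)\le\varepsilon|R|$, then $\E[y(R)\mid\gamma]\ge2\varepsilon_0|R|$. The copy $\gamma'$ is independent of $\gamma$ and of the step. So by Hoeffding's inequality, such a cluster has $y(R)<\varepsilon_0|R|$ with conditional probability at most $e^{-c|R|}$.

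Finally, suppose that $\gamma$ is flat at $j$ and a plus cluster $R$ with $|R|\ge m$ flips. Then one of the following occurs.
\begin{itemize}
\item[$\circ$] $X_0$ is not regular. This is bounded by \eqref{eq:reg}.
\item[$\circ$] The event in \eqref{eq:bad} holds.
\item[$\circ$] $\gamma(R)\le\varepsilon|R|$ and $y(R)<\varepsilon_0|R|$. This has probability at most $ne^{-cm}$.
\item[$\circ$] $R$ flips although $\gamma(R)>\varepsilon|R|$. This has probability at most $ne^{-2\varepsilon m}$.
\end{itemize}
The four bounds add up to at most $Cne^{-cm}$. \qed

\section{Proofs of Key Lemmas for Theorem \ref{thm:low}}\label{app:low}

\subsection{Proof of Lemma \ref{lem:exp}}

By the law of large numbers there is a constant $\alpha>0$ such that, with probability $1-o(1)$, $\pm\gamma(U_\pm)\ge\alpha n$ and $|U_\pm\cap V_i|\ge\alpha n$ for all $i$. Condition on such fields. Let $U\in\{V,U_+,U_-\}$, and let $S\subseteq U$ have $1\le|S|\le|U|/2$. Let $p$ be the least positive $p_{ij}$. Call $i$ \emph{full} if $S$ contains more than half of $U\cap V_i$.

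If no index is full, each vertex of $S$ has at least $p\alpha n/2$ expected neighbors in $U\setminus S$. Otherwise, since not all indices are full, irreducibility gives a full $i$ and a non-full $j$ with $p_{ij}\ge p$. These two parts contribute at least $p(\alpha n/2)^2$ expected edges. In both cases the expected number of edges between $S$ and $U\setminus S$ is $\Omega(n|S|)$. By the Chernoff bound, the actual number is below half its mean with probability $e^{-\Omega(n|S|)}$. A union bound over the at most $n^{s}$ sets of each size $s$, together with $\beta_{uv}\ge\kappa b/n$, proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:perc}}

If $|S|\le\theta n/b$, then $\beta(S,U\setminus S)\ge\sum_{v\in S}\beta(v,U)-\theta|S|$. These sets contribute at most
\[\prod_{v\in U}\big(1+xe^{2\theta-2\beta(v,U)}\big)\le\exp(xe^{2\theta}\Lambda_U).\]
The sets of a given size $s>\theta n/b$ contribute at most $(exb\theta^{-1}e^{-2\eta b})^s\le e^{-\eta bs}$. Summing over $s$ gives at most $2e^{-\eta\theta n}$. Since $e^u+u'\le e^{u+u'}$ for $u,u'\ge0$, this proves \eqref{eq:cutsum}.

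For the second statement, there is always a union $S$ of components with $|J|/4\le|S|\le|U|/2$. Indeed, if $|J|\le|U|/2$, take $S=J$. Otherwise all components are smaller than $|U|/2$, and some union has size between $|U|/4$ and $|U|/2$. A given $S$ is a union of components with probability $e^{-2\beta(S,U\setminus S)}$. So $\E e^{|J|}$ is bounded by \eqref{eq:cutsum} with $x=e^4$ and $\theta=1$. \qed

\subsection{Proof of Lemma \ref{lem:two}}

Let $\sigma\sim\mu$. Given $z$, the spins are independent with fields $bz+\gamma_v$. The density $\varrho$ of $z$ satisfies
\[
(\log\varrho)'(z)=bn\,h(z),\qquad h(z)=\frac1n\sum_v\tanh(bz+\gamma_v)-z.
\]
Put $z_1=(a+1)/b\le1/4$. For large $b$, the function $h$ is strictly increasing on $[-z_1,z_1]$, and $h(-z_1)<0<h(z_1)$. It is concave on $[z_1,\infty)$ and negative at $1$. It is convex on $(-\infty,-z_1]$ and positive at $-1$. So $h$ has exactly three zeros $z_-<z_0<z_+$, all in $(-1,1)$, with $|z_0|\le z_1$. The density $\varrho$ is unimodal on each side of $z_0$, with modes $z_\pm$.

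Let $F(z)=\E[f\mid z]$, and let $s$ be the label. By Cauchy-Schwarz and Fubini's theorem,
\[
\int_{z_0}^\infty(F(z)-F(z_+))^2\varrho(z)\,dz\le\int_{z_0}^\infty F'(y)^2\,\Xi(y)\,dy.
\]
Here $\Xi(y)$ is the integral of $|z-z_+|\varrho(z)$ over $[z_0,y]$ if $y<z_+$, and over $[y,\infty)$ otherwise. By unimodality, the range $z\le2$ contributes at most $2\varrho(y)$. For $z\ge2$ we have $z-z_+\le-2h(z)$, so this range contributes at most $2\varrho(y)/(bn)$. Thus $\Xi\le4\varrho$, and the same argument applies below $z_0$.

Next, $F'(z)=b\operatorname{Cov}(f,\sum_v\sigma_v\mid z)$, so $F'(z)^2\le b^2n\Var(f\mid z)$. The Efron-Stein inequality for the product measure given $z$ yields
\[
\E\Var(f\mid z)\le\sum_v\E\Var(f\mid z,\sigma_{V\setminus v})\le\sum_v\E\Var(f\mid\sigma_{V\setminus v})=n\cE(f).
\]
Combining these bounds with \eqref{eq:ull} for $D=b$, we get
\[
\Upsilon:=\E(f(\sigma)-F(z_s))^2\le(1+4b^2n)\,n\,\cE(f)\le Cb^2n^2e^{2b}\cE_\SW(f).
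\]

Let $s_0,s_1$ be the labels of $X_0,X_1$. By the triangle inequality,
\[
\pi\Pr(s_0=+)\,(F(z_+)-F(z_-))^2\le\E(F(z_{s_0})-F(z_{s_1}))^2\le6\Upsilon+6\cE_\SW(f).
\]
On the other hand,
\[
\Var f\le\E(f-F(z_-))^2\le2\Upsilon+2\Pr(s_0=+)\,(F(z_+)-F(z_-))^2.
\]
The last three displays prove the lemma. \qed

\end{document}
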